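\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\halpha}{\widehat{\alpha}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}

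\begin{document}

\begin{center}
 {\bfseries\Large A short proof of the convergence of likelihood ratios}\\[2mm]
 {\bfseries\Large for nearly unstable stochastic delay equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X^{(\vartheta)}$ solve the linear stochastic delay differential equation
\[
 \dd X^{(\vartheta)}(t)
 = \vartheta \int_{[-r,0]} X^{(\vartheta)}(t+u)\,a(\dd u)\,\dd t + \dd W(t),
 \qquad t \geq 0,
\]
where $a$ is a finite signed measure. Benke and Pap showed that, near an unstable
value of $\vartheta$, the likelihood ratios and the maximum likelihood estimator
converge to those of an Ornstein--Uhlenbeck model without delay. We give a short
proof of their theorem in full generality. It includes the limit theorem at the
unstable point itself, which their argument takes from earlier work. The problem is
reduced to the convergence of the covariance matrix of a finite-dimensional Gaussian
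vector. No functional limit theorem, convergence theorem for stochastic integrals,
uniform integrability or contiguity is needed.
\end{abstract}

\section{Introduction}

Autoregressions with a root close to the unit circle behave, for statistical
purposes, like Ornstein--Uhlenbeck processes. The basic example is
$X_k = (1+h/n)X_{k-1} + \varepsilon_k$, $k = 1,\ldots,n$, with $X_0=0$ and
independent standard normal innovations. As $n \to \infty$, the least squares
estimator of $h$ tends in law to the maximum likelihood estimator (MLE) of $h$ in
the model
\[
 \dd Z(t) = h Z(t)\,\dd t + \dd W(t), \qquad t \in [0,1], \qquad Z(0)=0,
\]
see Bobkoski \cite{Bob}, Chan and Wei \cite{CW87} and Phillips \cite{Phi}. For higher
order autoregressions, see Jeganathan \cite{Jeg} and van der Meer, Pap and van
Zuijlen \cite{MPZ}.

Benke and Pap \cite[Theorems 3.1 and 4.1]{BP19} found the counterpart for a linear
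stochastic delay differential equation (SDDE) observed up to time $T$. Its parameter
is $\vartheta + \alpha r_T$, where $\vartheta$ is an unstable point and $r_T$ is a
negative power of $T$. Their results are Theorems \ref{main} and \ref{mle} below.

Their proof, the only one we know of, has two layers. The case $\alpha=0$ is quoted
from Benke and Pap \cite{BP17}, where the argument starts from the expansion of the
fundamental solution over the characteristic roots. That paper follows work on
particular delay measures by Gushchin and K\"uchler \cite{GK} and by Benke and Pap
\cite{BP15}. Already for one pair of simple roots \cite[Proposition 4.3]{BP15}, the
limit is taken in three stages in path space: a functional central limit theorem,
convergence of stochastic integrals, and joint convergence of a martingale with its
quadratic variation. The second layer, in \cite{BP19}, passes to general $\alpha$.
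It uses separate matrix computations of the limit likelihood for real and non-real
roots, characteristic functions, uniform integrability, and Le Cam's first and third
lemmas.

The purpose of this note is to replace both layers by three short steps.
\begin{enumerate}
\item The regressor in the SDDE solves a scalar convolution equation, and the
 Paley--Wiener theorem gives its leading term in mean square (Lemma \ref{lead}).
\item The score and the observed information depend continuously, uniformly in $T$,
 on the non-oscillating factor of the kernel of this leading term. So that factor may
 be replaced by a step function. Both statistics are then polynomials in finitely
 many Gaussian variables, and the only limit left to compute is
 $\int_I \ee^{\ii\varphi Tt}\,\dd t \to 0$ for an interval $I$ and a real
 $\varphi \neq 0$ (Theorem \ref{zero}).
\item One Girsanov identity covers the SDDE and the limit model at once. It maps
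 compactly supported test functions to compactly supported test functions, so the
 general case follows in one line (Section \ref{nearly}).
\end{enumerate}
Beyond basic It\^o calculus, we quote only the theorems of Paley--Wiener and of
Girsanov, the latter under Bene\v{s}' condition. Both are stated where they are used.

The individual devices are classical. The leading term in step 1 is the one
identified in \cite{BP17}, and resolvents are the standard tool for convolution
equations, see Gripenberg, Londen and Staffans \cite{GLS}. Step kernels vanishing on
the diagonal go back to It\^o \cite{Ito}. They are an established route to limit
theorems for polynomial forms, see Giraitis, Koul and Surgailis
\cite[Chapter 14]{GKS}, and kernel approximation was used for nonstationary time
series by Nabeya and Tanaka \cite{NT}. The decoupling of distinct frequencies is
familiar from Chan and Wei \cite{CW88}. Step 3 is an explicit special case of Le
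Cam's third lemma, see van der Vaart \cite[Chapter 6]{Vaart}. Our contribution is the
proof obtained by combining them.

\section{Preliminaries}

Let $r>0$, and let $a \neq 0$ be a finite signed measure on $[-r,0]$, extended by
zero to $\RR$. Let $W$ be a standard Wiener process and $(X_0(t))_{t\in[-r,0]}$ a
continuous process independent of $W$. For $\theta \in \RR$, let $X^{(\theta)}$ be
the solution of
\begin{equation}\label{SDDE}
 \dd X^{(\theta)}(t) = \theta\, Y^{(\theta)}(t)\,\dd t + \dd W(t), \qquad
 Y^{(\theta)}(t) := \int_{[-r,0]} X^{(\theta)}(t+u)\,a(\dd u), \qquad t \geq 0,
\end{equation}
with $X^{(\theta)} = X_0$ on $[-r,0]$. The equation is linear with additive noise, so
it is uniquely solvable path by path.

For $\vartheta \in \RR$ and $z \in \CC$, put
\[
 A(z) := \int_{[-r,0]} \ee^{zu}\,a(\dd u), \qquad
 h_\vartheta(z) := z - \vartheta A(z), \qquad
 G(z) := \frac{A(z)}{h_\vartheta(z)} .
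\]
As in \cite{BP19}, attach to each zero $\lambda$ of the characteristic function
$h_\vartheta$ the polynomial
$P_\lambda(t) := \sum_{\ell \geq 0} c_{\lambda,\ell}\, t^\ell/\ell!$, where
\[
 c_{\lambda,\ell}
 := \int_{[-r,0]} \Res_{z=\lambda}
     \frac{(z-\lambda)^\ell \ee^{zu}}{h_\vartheta(z)}\,a(\dd u)
 = \Res_{z=\lambda}\,(z-\lambda)^\ell G(z),
\]
and set
\[
 v_\vartheta^* := \sup\{\Re\lambda : P_\lambda \neq 0\}, \qquad
 m_\vartheta^* := \max\{\deg P_\lambda : \Re\lambda = v_\vartheta^*\}.
\]
Thus the principal part of $G$ at $\lambda$ is
$\sum_\ell c_{\lambda,\ell}(z-\lambda)^{-\ell-1}$, which is the Laplace transform of
$P_\lambda(t)\ee^{\lambda t}$. In the half-plane $\Re z \geq -1$ the function $A$ is
bounded, so there $G(z) = O(1/|z|)$ as $|z| \to \infty$, and $G$ has finitely many
poles. The point $\vartheta$ is called \emph{unstable} if $v_\vartheta^*=0$. This
means that $G$ has a pole on $\ii\RR$ and no pole with positive real part. In that
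case $m_\vartheta^*+1$ is the highest order of a pole on $\ii\RR$.

From now on we fix an unstable $\vartheta$ and write $m := m_\vartheta^*$ and
$r_T := T^{-m-1}$. Let $\Lambda$ be the finite nonempty set of poles of order $m+1$
on $\ii\RR$, and put $c_\lambda := c_{\lambda,m} \neq 0$ for $\lambda \in \Lambda$.
Since $G(\overline z) = \overline{G(z)}$, the set $\Lambda$ is closed under
conjugation and $c_{\overline\lambda} = \overline{c_\lambda}$. For $\alpha \in \RR$
and $T \in (0,\infty)$, the statistics of interest are
\[
 \Delta_T^{(\alpha)} := r_T \int_0^T Y^{(\vartheta+\alpha r_T)}(t)\,\dd W(t), \qquad
 J_T^{(\alpha)} := r_T^2 \int_0^T Y^{(\vartheta+\alpha r_T)}(t)^2\,\dd t .
\]
In \cite{BP19} they are denoted by $\Delta_{\vartheta+\alpha r_{\vartheta,T},T}$ and
$J_{\vartheta+\alpha r_{\vartheta,T},T}$.

The noise of the limit model is a standard Wiener process
$B_\infty = (\cW_\lambda)_{\lambda\in\Lambda}$ in the \emph{real} Euclidean space
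\[
 V := \{x \in \CC^\Lambda : x_{\overline\lambda} = \overline{x_\lambda}
        \text{ for all } \lambda\}, \qquad
 x \cdot x' := \sum_{\lambda\in\Lambda} x_\lambda \overline{x'_\lambda}.
\]
Explicitly, $\cW_{\overline\lambda} = \overline{\cW_\lambda}$, and the processes
$\sqrt2 \Re\cW_\lambda$, $\sqrt2 \Im\cW_\lambda$ ($\Im\lambda>0$) and $\cW_0$ (if
$0 \in \Lambda$) are independent standard Wiener processes. So $\cW_\lambda$ is the
process $\cW_{\Im(\lambda)}$ of \cite{BP19}.

To treat finite and infinite $T$ together, put $B_T(t) := T^{-1/2}W(Tt)$ for
$T<\infty$. For $T \in (0,\infty]$ and a progressively measurable process $H$ with
square integrable paths, with values in $\RR$ if $T<\infty$ and in $V$ if $T=\infty$,
write
\[
 S_T(H) := \Bigl(\int_0^1 H(t) \cdot \dd B_T(t),\ \int_0^1 |H(t)|^2\,\dd t\Bigr),
 \qquad \|H\|^2 := \EE \int_0^1 |H(t)|^2\,\dd t .
\]
The It\^o isometry and the Cauchy--Schwarz inequality give
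\begin{equation}\label{cont}
 \EE|S_T(H) - S_T(H')| \leq \|H-H'\|\,(1 + \|H\| + \|H'\|).
\end{equation}
A change of time scale shows that, for $T<\infty$,
\begin{equation}\label{scale}
 (\Delta_T^{(\alpha)}, J_T^{(\alpha)}) = S_T(H_T^{(\alpha)}), \qquad
 H_T^{(\alpha)}(t) := T^{-m-1/2}\, Y^{(\vartheta+\alpha r_T)}(Tt).
\end{equation}
Finally, let $p(t,s) := (t-s)^m/m!$ for $s<t$, and $p(t,s) := 0$ for $s \geq t$.

\begin{Lem}\label{lead}
If $X_0$ is deterministic, then, as $T \to \infty$,
\[
 \EE \int_0^T \Bigl| Y^{(\vartheta)}(t)
  - \sum_{\lambda\in\Lambda} c_\lambda \int_0^t \ee^{\lambda(t-s)} p(t,s)\,\dd W(s)
  \Bigr|^2 \dd t = O(T^{2m+1}).
\]
\end{Lem}

\noindent\textbf{Proof.}
We drop the superscript $\vartheta$. Write $*$ for convolution on $[0,\infty)$, so
that $(b*\dd W)(t) = \int_0^t b(t-s)\,\dd W(s)$, and write $\|\cdot\|_T$ for the norm
of $L^2([0,T])$. Identities between processes are meant for almost all $(t,\omega)$.
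Put
\[
 b(t) := a([-t,0]), \qquad g(t) := \int_{[-r,-t)} X_0(t+u)\,a(\dd u).
\]
Both functions are bounded, and $g=0$ on $[r,\infty)$. In the definition of $Y(t)$,
insert $X(t+u) = X_0(0) + \int_0^{t+u} (\vartheta Y\,\dd s + \dd W)$ for $u \geq -t$.
Fubini's theorem, in its ordinary and stochastic forms, gives
\[
 Y = U + \vartheta\, b*Y, \qquad U := g + X_0(0)\,b + b*\dd W .
\]
The resolvent $y := b + \vartheta\, b*b + \vartheta^2\, b*b*b + \cdots$ satisfies
$|y(t)| \leq M\ee^{|\vartheta|Mt}$ with $M := \sup|b|$, and
$y = b + \vartheta\, y*b$. Convolving the equation for $Y$ with $y$ yields
$b*Y = y*U$. Hence $Y = U + \vartheta\, y*U$, that is,
\begin{equation}\label{rep}
 Y = f + y*\dd W, \qquad f := g + \vartheta\, y*g + X_0(0)\,y .
\end{equation}

The Laplace transform of $b$ is $A(z)/z$, so that of $y$ is $G(z)$ for large
$\Re z$. Subtract from $G$ its principal parts at the poles on $\ii\RR$. The
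remainder $R$ has no pole in $\Re z \geq 0$, so $|R(z)| \leq C/(1+|z|)$ there for
some $C$. By the Paley--Wiener theorem \cite[Theorem 19.2]{Rud}, a holomorphic
function on $\Re z>0$ whose $L^2$ norms on vertical lines are bounded is the Laplace
transform of a function in $L^2([0,\infty))$. This applies to $R$, and uniqueness of
Laplace transforms shows that
$y(t) - \sum_{\Re\lambda=0} P_\lambda(t)\ee^{\lambda t}$ is square integrable.
Therefore
\[
 \rho(t) := y(t) - \frac{t^m}{m!} \sum_{\lambda\in\Lambda} c_\lambda \ee^{\lambda t}
\]
is the sum of a square integrable function and a linear combination of functions
$t^\ell \ee^{\lambda t}$ with $0 \leq \ell<m$ and $\lambda \in \ii\RR$. It follows
that $\|\rho\|_T^2 = O(T^{2m})$ and $\|y\|_T^2 = O(T^{2m+1})$. Since
$\|y*g\|_T \leq \|g\|_{L^1}\|y\|_T$, also $\|f\|_T^2 = O(T^{2m+1})$. By \eqref{rep},
the quantity in the lemma equals
$\EE\|f + \rho*\dd W\|_T^2 \leq \|f\|_T^2 + T\|\rho\|_T^2 = O(T^{2m+1})$.
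\proofend

\medskip
We can now prove the limit theorem of \cite{BP17} at the unstable point.

\begin{Thm}\label{zero}
Put $H_\infty^{(0)}(t)
:= \bigl(c_\lambda \int_0^t p(t,s)\,\dd\cW_\lambda(s)\bigr)_{\lambda\in\Lambda}$.
Then
\[
 (\Delta_T^{(0)}, J_T^{(0)}) \distr S_\infty(H_\infty^{(0)})
 \qquad \text{as } T \to \infty .
\]
\end{Thm}

\noindent\textbf{Proof.}
By conditioning on $X_0$ and dominated convergence, we may assume that $X_0$ is
deterministic. For a real $q \in L^2([0,1]^2)$, define
\[
 K_T q(t) := \sum_{\lambda\in\Lambda} c_\lambda
   \int_0^t \ee^{\lambda T(t-s)} q(t,s)\,\dd B_T(s), \qquad
 K_\infty q(t) := \Bigl(c_\lambda \int_0^t q(t,s)\,\dd\cW_\lambda(s)
   \Bigr)_{\lambda\in\Lambda}.
\]
These processes take values in $\RR$ and in $V$, respectively, and the It\^o isometry
gives
\begin{equation}\label{unif}
 \|K_T q\| \leq \|q\|_{L^2} \sum_{\lambda\in\Lambda} |c_\lambda|,
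 \qquad T \in (0,\infty].
\end{equation}
After rescaling, Lemma \ref{lead} reads $\|H_T^{(0)} - K_T p\|^2 = O(1/T)$. So, by
\eqref{cont} and \eqref{scale}, we have to prove
\begin{equation}\label{goal}
 S_T(K_T q) \distr S_\infty(K_\infty q) \qquad \text{as } T \to \infty
\end{equation}
for $q=p$.

Let $I_j := ((j-1)/n, j/n]$ for $j=1,\ldots,n$, and let $p_n := p(j/n,k/n)$ on
$I_j \times I_k$. Then $p_n \to p$ boundedly and almost everywhere, hence in $L^2$.
By \eqref{cont} and \eqref{unif},
\[
 \sup_{T\in(0,\infty]} \EE|S_T(K_T p) - S_T(K_T p_n)| \to 0
 \qquad \text{as } n \to \infty .
\]
Testing against bounded Lipschitz functions, we see that it suffices to prove
\eqref{goal} for $q=p_n$ with $n$ fixed.

For $\lambda,\mu \in \Lambda$ and $j=1,\ldots,n$, put
\begin{align*}
 \xi^T_{\lambda,j} &:= \int_{I_j} \ee^{-\lambda Ts}\,\dd B_T(s), &
 \gamma^T_{\lambda,\mu,j} &:= \int_{I_j} \ee^{(\lambda-\mu)Ts}\,\dd s
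   \qquad (T<\infty), \\
 \xi^\infty_{\lambda,j} &:= \int_{I_j} \dd\cW_\lambda(s), &
 \gamma^\infty_{\lambda,\mu,j} &:= \delta_{\lambda\mu}/n,
\end{align*}
and $\eta^T_{\lambda,j} := c_\lambda \sum_{k<j} p(j/n,k/n)\,\xi^T_{\lambda,k}$ for
$T \in (0,\infty]$. For $t \in I_j$ we have
$K_T p_n(t) = \sum_\lambda \ee^{\lambda Tt}\eta^T_{\lambda,j}$ if $T<\infty$, and
$K_\infty p_n(t) = (\eta^\infty_{\lambda,j})_{\lambda}$. The variable
$\eta^T_{\lambda,j}$ is known at the left endpoint of $I_j$, and
$\overline\lambda = -\lambda$. Hence, for every $T \in (0,\infty]$,
\[
 S_T(K_T p_n) = \Bigl(\sum_{j,\lambda} \eta^T_{\lambda,j}\,\overline{\xi^T_{\lambda,j}},\
  \sum_{j,\lambda,\mu} \gamma^T_{\lambda,\mu,j}\,
   \eta^T_{\lambda,j}\,\overline{\eta^T_{\mu,j}}\Bigr).
\]
The right-hand side is a continuous function of $(\xi^T,\gamma^T)$, and this function
does not depend on $T$. The vector $\xi^T$ is centred Gaussian, and the covariances
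of its real and imaginary parts are determined by
\[
 \overline{\xi^T_{\lambda,j}} = \xi^T_{\overline\lambda,j}, \qquad
 \EE\bigl(\overline{\xi^T_{\lambda,j}}\,\xi^T_{\mu,k}\bigr)
  = \delta_{jk}\,\gamma^T_{\lambda,\mu,j}.
\]
Now $\gamma^T_{\lambda,\lambda,j} = 1/n$, and
$|\gamma^T_{\lambda,\mu,j}| \leq 2/(T|\lambda-\mu|)$ for $\lambda \neq \mu$. Thus
$\gamma^T \to \gamma^\infty$, hence $\xi^T \distr \xi^\infty$, and \eqref{goal}
follows for $q=p_n$.
\proofend

\section{Nearly unstable models}\label{nearly}

For $\alpha \in \RR$, the limit model of \cite{BP19} is the following linear system
without delay, for $t \in [0,1]$ and $\lambda \in \Lambda$:
\begin{equation}\label{SDE}
 \begin{cases}
  \dd\cX^{(\alpha)}_{\lambda,0}(t)
   = \alpha\, c_\lambda \cX^{(\alpha)}_{\lambda,m}(t)\,\dd t + \dd\cW_\lambda(t),\\[1mm]
  \dd\cX^{(\alpha)}_{\lambda,\ell}(t) = \cX^{(\alpha)}_{\lambda,\ell-1}(t)\,\dd t,
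   & \ell = 1,\ldots,m,\\[1mm]
  \cX^{(\alpha)}_{\lambda,\ell}(0) = 0, & \ell = 0,\ldots,m.
 \end{cases}
\end{equation}
It too is uniquely solvable path by path, and the components with indices $\lambda$
and $\overline\lambda$ are conjugate. So
$H_\infty^{(\alpha)} := (c_\lambda \cX^{(\alpha)}_{\lambda,m})_{\lambda\in\Lambda}$
takes values in $V$. For $\alpha=0$ this is the process of Theorem \ref{zero},
because the $m$-fold integral of $\cW_\lambda$ is
$\int_0^t p(t,s)\,\dd\cW_\lambda(s)$. Define
$(\Delta_\infty^{(\alpha)}, J_\infty^{(\alpha)}) := S_\infty(H_\infty^{(\alpha)})$,
that is,
\[
 \Delta_\infty^{(\alpha)} = \sum_{\lambda\in\Lambda} c_\lambda
   \int_0^1 \cX^{(\alpha)}_{\lambda,m}(t)\,\dd\overline{\cW_\lambda(t)}, \qquad
 J_\infty^{(\alpha)} = \sum_{\lambda\in\Lambda} |c_\lambda|^2
   \int_0^1 |\cX^{(\alpha)}_{\lambda,m}(t)|^2\,\dd t .
\]
Grouping conjugate terms shows that this is the pair
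$(\Delta_\vartheta^{(\alpha)}, J_\vartheta^{(\alpha)})$ of \cite{BP19}.

Let $Z_T^{(\alpha)}$ denote the observed path, namely
$X^{(\vartheta+\alpha r_T)}|_{[-r,T]}$ if $T<\infty$ and the solution of \eqref{SDE}
if $T=\infty$. Let $\PP_T^{(\alpha)}$ be its law. For $h \in \RR$ and a function $F$
on $\RR^2$, put
\[
 L_h(\Delta,J) := \exp\{h\Delta - \tfrac12 h^2 J\}, \qquad
 F_h(\Delta,J) := F(\Delta - hJ, J)\,L_h(\Delta,J).
\]

\begin{Lem}\label{gir}
Let $T \in (0,\infty]$ and $\alpha,h \in \RR$. Then $\PP_T^{(\alpha+h)}$ and
$\PP_T^{(\alpha)}$ are equivalent, with
\begin{equation}\label{RN}
 \frac{\dd\PP_T^{(\alpha+h)}}{\dd\PP_T^{(\alpha)}}(Z_T^{(\alpha)})
 = L_h(\Delta_T^{(\alpha)}, J_T^{(\alpha)}),
\end{equation}
and for every bounded Borel function $F$ on $\RR^2$,
\begin{equation}\label{shift}
 \EE F(\Delta_T^{(\alpha+h)}, J_T^{(\alpha+h)})
 = \EE F_h(\Delta_T^{(\alpha)}, J_T^{(\alpha)}).
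\end{equation}
\end{Lem}

\noindent\textbf{Proof.}
We use Girsanov's theorem under Bene\v{s}' condition
\cite[Theorem 3.5.1 and Corollary 3.5.16]{KS}. Let $B$ be a finite-dimensional
standard Wiener process on $[0,1]$, and let $H$ be a progressively measurable
functional of $B$ with $|H(t)| \leq C(1 + \sup_{s\leq t}|B(s)|)$ for a constant $C$.
The theorem says that
\[
 L := \exp\Bigl\{h\int_0^1 H \cdot \dd B - \frac{h^2}{2}\int_0^1 |H|^2\,\dd t\Bigr\}
\]
has mean one, and that $\widetilde B(t) := B(t) - h\int_0^t H(s)\,\dd s$ is a
standard Wiener process under $L\,\dd\PP$.

Apply this, conditionally on $X_0$, to $B = B_T$ and $H = H_T^{(\alpha)}$. The growth
condition holds by Gronwall's inequality. Thus $(X_0,\widetilde B)$ has, under
$L\,\dd\PP$, the law that $(X_0,B)$ has under $\PP$.

In both models, $H$ is a function of the observed path that does not involve
$\alpha$, and $\alpha$ and the noise enter the equation only through
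\[
 \alpha H\,\dd t + \dd B = (\alpha+h)H\,\dd t + \dd\widetilde B .
\]
This is visible in \eqref{SDE}, while \eqref{SDDE} with
$\theta = \vartheta+\alpha r_T$ can be written as
\[
 \dd\bigl(X^{(\theta)}(Tt)\bigr) = \vartheta T\, Y^{(\theta)}(Tt)\,\dd t
  + \sqrt T\,\bigl(\alpha H(t)\,\dd t + \dd B(t)\bigr).
\]
So $Z_T^{(\alpha)}$ is the solution with parameter $\alpha+h$ and noise
$\widetilde B$. Consequently $(Z_T^{(\alpha)},\widetilde B)$ has, under $L\,\dd\PP$,
the law that $(Z_T^{(\alpha+h)},B)$ has under $\PP$. Since $B$, and hence $L>0$, is a
function of $Z_T^{(\alpha)}$, we obtain the equivalence and \eqref{RN}. Since
$\int_0^1 H \cdot \dd\widetilde B = \Delta_T^{(\alpha)} - hJ_T^{(\alpha)}$, we obtain
\eqref{shift}.
\proofend

\medskip
The following is the main theorem of Benke and Pap \cite[Theorem 3.1]{BP19}.

\begin{Thm}\label{main}
Let $v_\vartheta^*=0$. For every $\alpha \in \RR$,
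\begin{equation}\label{conv}
 (\Delta_T^{(\alpha)}, J_T^{(\alpha)})
 \distr (\Delta_\infty^{(\alpha)}, J_\infty^{(\alpha)})
 \qquad \text{as } T \to \infty .
\end{equation}
Moreover, define
\[
 \QQ_h^{(\alpha)}(D)
 := \EE\bigl(L_h(\Delta_\infty^{(\alpha)}, J_\infty^{(\alpha)})\,
     \mathbf{1}_D(\Delta_\infty^{(\alpha)}, J_\infty^{(\alpha)})\bigr),
 \qquad D \in \cB(\RR^2), \quad h \in \RR .
\]
Then the experiments $\{\PP_T^{(\alpha+h)} : h \in \RR\}$ on $C([-r,T])$ converge, as
$T \to \infty$, to the experiment $\{\QQ_h^{(\alpha)} : h \in \RR\}$ on $\RR^2$. That
is, for every $h_0 \in \RR$, the process
$(\dd\PP_T^{(\alpha+h)}/\dd\PP_T^{(\alpha+h_0)})_{h\in\RR}$ under
$\PP_T^{(\alpha+h_0)}$ converges in finite-dimensional distributions to
$(\dd\QQ_h^{(\alpha)}/\dd\QQ_{h_0}^{(\alpha)})_{h\in\RR}$ under
$\QQ_{h_0}^{(\alpha)}$.
\end{Thm}

Taking $F=1$ in \eqref{shift} shows that each $\QQ_h^{(\alpha)}$ has total mass one.
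We also point out that the shift $\Delta - hJ$ in the definition of $F_h$ is needed
for \eqref{shift}. The corresponding identities in the proof in \cite{BP19} omit it
in both models, which does not affect the conclusion.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
If $F$ is continuous with compact support, then so is $F_\alpha$. By \eqref{shift}
and Theorem \ref{zero},
\[
 \EE F(\Delta_T^{(\alpha)}, J_T^{(\alpha)})
 = \EE F_\alpha(\Delta_T^{(0)}, J_T^{(0)})
 \to \EE F_\alpha(\Delta_\infty^{(0)}, J_\infty^{(0)})
 = \EE F(\Delta_\infty^{(\alpha)}, J_\infty^{(\alpha)}).
\]
Vague convergence of probability measures to a probability measure is weak
convergence, so \eqref{conv} holds.

By \eqref{RN}, the likelihood ratio process with base $h_0$ in the experiment with
index $T<\infty$ has the law of
\begin{equation}\label{LR}
 \bigl(L_{h-h_0}(\Delta_T^{(\alpha+h_0)}, J_T^{(\alpha+h_0)})\bigr)_{h\in\RR}.
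\end{equation}
In the limit experiment,
\[
 \frac{\dd\QQ_h^{(\alpha)}}{\dd\QQ_{h_0}^{(\alpha)}}(\Delta,J)
 = \frac{L_h(\Delta,J)}{L_{h_0}(\Delta,J)} = L_{h-h_0}(\Delta - h_0 J, J).
\]
By \eqref{shift}, the pair $(\Delta - h_0J, J)$ has under $\QQ_{h_0}^{(\alpha)}$ the
law of $(\Delta_\infty^{(\alpha+h_0)}, J_\infty^{(\alpha+h_0)})$. So the limit
likelihood ratio process has the law of \eqref{LR} with $T=\infty$. It remains to
apply \eqref{conv} at $\alpha+h_0$ and the continuous mapping theorem.
\proofend

\section{Asymptotics of the maximum likelihood estimators}

For $T \in (0,\infty]$, let $\halpha_T$ be the MLE of $\alpha$ computed from the path
$Z_T^{(\alpha)}$. By \eqref{RN}, the log-likelihood at $\alpha+h$ exceeds that at
$\alpha$ by $h\Delta_T^{(\alpha)} - \frac12 h^2 J_T^{(\alpha)}$. Hence
\[
 \halpha_T = \alpha + \frac{\Delta_T^{(\alpha)}}{J_T^{(\alpha)}}
 \qquad \text{on } \{J_T^{(\alpha)}>0\},
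\]
and we let $\halpha_T$ be arbitrary off this event.

Fix $\lambda \in \Lambda$. If $J_\infty^{(\alpha)}=0$, then
$\cX^{(\alpha)}_{\lambda,m}$ vanishes identically. By \eqref{SDE}, so do all
$\cX^{(\alpha)}_{\lambda,\ell}$, and then so does $\cW_\lambda$. Thus
$J_\infty^{(\alpha)}>0$ almost surely, and \eqref{conv} gives
$\PP(J_T^{(\alpha)}>0) \to 1$. Since $(\Delta,J) \mapsto \Delta/J$ is continuous on
$\{J>0\}$, we recover \cite[Theorem 4.1]{BP19} from \eqref{conv}.

\begin{Thm}\label{mle}
Let $v_\vartheta^*=0$ and $\alpha \in \RR$. As $T \to \infty$, the MLE $\halpha_T$ in
the delay model \eqref{SDDE} with $\theta = \vartheta+\alpha r_T$ converges in
distribution to the MLE $\halpha_\infty$ in the model \eqref{SDE}.
\end{Thm}

\end{document}
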